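\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\re}{\operatorname{Re}}

\title{A short renewal proof of the exact firing statistics\\
of neurons driven by discrete inhibitory noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leaky integrate-and-fire neuron under Poissonian inhibitory pulses is exactly
solvable when its excitation is either a supra-threshold constant current, or
a Poisson train of exponentially distributed pulses on top of a current that
does not exceed the threshold. We give a short proof of the known formulas for
the firing rate, the coefficient of variation and the spike train spectrum in
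these two cases. It holds for every inhibitory amplitude distribution with a
finite logarithmic moment. The generating function of the potential without
threshold is split at the first threshold crossing, and the trajectories that
have not yet crossed are discarded by a one-line bound. No continuity equation,
martingale theorem or truncation of the pulses is needed. The same splitting
also gives the interspike interval transform and the rate when a
supra-threshold current and exponential excitatory pulses act together.
\end{abstract}

\section*{Introduction}

Single synaptic events in cortex can be too large to be treated as increments
of a diffusion~\cite{song}. The simplest description that keeps their size is
Stein's model~\cite{stein}, a leaky integrate-and-fire (LIF) neuron receiving
Poissonian post-synaptic potentials. Richardson and Swarbrick~\cite{rs} solved
it when both the excitatory and the inhibitory potentials (EPSPs and IPSPs) are
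exponentially distributed. Olmi, Angulo-Garcia, Imparato and
Torcini~\cite{olmi} obtained the rate, the coefficient of variation (CV) and
the spike train spectrum for general IPSP distributions, with excitation
supplied by a constant (DC) current or by exponential EPSPs. They transform a
continuity equation with an absorbing boundary, and solve a stationary and a
time-dependent problem in turn.

The underlying first-passage problem had also been studied in probability
theory. Without upward jumps it was solved with martingales by
Hadjiev~\cite{hadjiev} and Novikov~\cite{novikov}, and a compact proof by an
eigenfunction of the generator and Dynkin's formula is contained
in~\cite{dfm}. The closest earlier work is that of Borovkov and
Novikov~\cite{bn}, who found the Laplace transform and the mean of the passage
time for exponential upward jumps and general downward jumps. Exponential jumps
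put a pole in the generating function of the input. To deal with it they
truncate the jumps, invoke the martingale theorem and the exponential tail
bound of~\cite{novikov}, and remove the truncation by Wald's identity and a
uniform integrability argument. Jacobsen and Jensen~\cite{jj} use
eigenfunctions built from complex contour integrals.

In this paper we prove the formulas of~\cite{olmi}, for both kinds of
excitation at once, from a single renewal equation between bounded functions.
Splitting trajectories at their first passage is a classical device, due to
Siegert~\cite{siegert}, and it has recently been applied to the upcrossings of
excitatory shot noise~\cite{bremont,wz}. We apply it to the observable
$e^{sv}$, with $s$ fixed below the pole. The resulting equation has a remainder,
but the remainder is bounded by an explicit function that vanishes at the end of
the range of $s$. This bound replaces both the boundary value problem
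of~\cite{olmi} and the truncation argument of~\cite{bn}.

\section*{Models and Methods}

\subsection*{Model and firing statistics}

Time is measured in units of the membrane time constant $\tau$. To restore
units, multiply all rates, frequencies and spectra below by $\tau$. The membrane
potential obeys
\begin{equation}\label{model}
\frac{dv}{dt}=\mu_0-v+\sum_k a_k\,\delta(t-t_k),
\end{equation}
and is reset to $v_{re}<v_{th}$ as soon as $v\ge v_{th}$. The pulses come from
two independent Poisson trains with independent amplitudes. IPSPs have rate
$R_i\ge0$ and a random amplitude $a_i<0$ with $\av{\ln(1+|a_i|)}<\infty$. EPSPs
have rate $R_e$ and exponentially distributed amplitudes of mean $a_e$. The two
cases solved in~\cite{olmi} are covered by
\begin{align*}
&\text{(DC)} && R_e=0,\quad \mu_0>v_{th}, &&\text{where we set } a_e=0,\ \bar x=\infty;\\
&\text{(E)}  && R_e>0,\quad \mu_0\le v_{th}, &&\text{where we set } \bar x=1/a_e .
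\end{align*}
For $0\le s<\bar x$ define
\begin{equation}\label{Z}
Z_0(s)=\frac{e^{\mu_0s-\Phi(s)}}{(1-a_es)^{R_e}},\qquad
\Phi(s)=R_i\int_0^s\frac{1-\av{e^{ya_i}}}{y}\,dy=R_i\av{\Ein(s|a_i|)},
\end{equation}
where $\Ein(y)=\int_0^y(1-e^{-w})\,dw/w$. Since
$\ln(1+y)\le\Ein(y)\le1+\ln(1+y)$, the logarithmic moment is exactly what is
needed for $\Phi$ to be finite when $R_i>0$. It also gives
$e^{\Phi(s)}\le \mathrm{const}\cdot(1+s)^{R_i}$. We further set
\begin{equation}\label{AGB}
A(s)=\frac{e^{sv_{re}}}{Z_0(s)},\qquad
H(s)=\frac{e^{sv_{th}}}{Z_0(s)},\qquad
G(s)=\frac{H(s)}{1-a_es},\qquad B=G-A .
\end{equation}
Note that $0<A\le H\le G$ and
\begin{equation}\label{decay}
H(s)=(1-a_es)^{R_e}\,e^{-(\mu_0-v_{th})s+\Phi(s)}\longrightarrow0
\qquad(s\uparrow\bar x),
\end{equation}
exponentially in case (DC) and as $(1-a_es)^{R_e}$ in case (E).

The interspike intervals are independent copies of the time $T$ from reset to
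threshold, and the firing rate is $r_0=1/\av T$. Put
$q(z)=\av{e^{-zT};\,T<\infty}$, where $\av{X;\,\mathcal E}$ is the mean of $X$
times the indicator of the event $\mathcal E$. As for any stationary renewal
train~\cite{gk}, the Fourier transform of the spike-triggered rate and the
spike train spectrum are
\begin{equation}\label{renewal}
\hat\rho(\omega)=\frac{q(i\omega)}{1-q(i\omega)},\qquad
\hat C(\omega)=r_0\,[1+2\re\hat\rho(\omega)]\qquad(\omega\ne0).
\end{equation}
At $\omega=0$ the mean rate adds the usual term $2\pi r_0^2\delta(\omega)$ to
$\hat C$.

\begin{theorem}
In each of the cases \emph{(DC)} and \emph{(E)}, $T$ has a finite mean and
\begin{align}
&q(z)\int_0^{\bar x}s^{z-1}G(s)\,ds=\int_0^{\bar x}s^{z-1}A(s)\,ds
\qquad(\re z>0),\label{q}\\
&\frac1{r_0}=\int_0^{\bar x}\frac{B(s)}{s}\,ds
=\int_0^{\bar x}\frac{ds}{sZ_0(s)}
\left(\frac{e^{sv_{th}}}{1-a_es}-e^{sv_{re}}\right),\label{rate}\\
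&\mathrm{CV}^2=1-2r_0\int_0^{\bar x}A'(s)\ln s\,ds
-2r_0^2\int_0^{\bar x}\frac{B(s)}{s}\ln s\,ds .\label{cv}
\end{align}
The two sides of \eqref{cv} may both be $+\infty$, but they are finite if
$\av{|a_i|}<\infty$. If $R_i+R_e>0$, the spectrum is given by \eqref{renewal}
with
\begin{equation}\label{rho}
\hat\rho(\omega)=\frac{\int_0^{\bar x}s^{i\omega}A'(s)\,ds}
{-i\omega\int_0^{\bar x}s^{i\omega-1}B(s)\,ds}\qquad(\omega\ne0).
\end{equation}
Any zeros of the denominator are isolated, and there the ratio is understood
by continuity.
\end{theorem}

\subsection*{Renewal method for the exact firing time statistics}

We use two standard properties of a Poisson train of rate $R$ with independent
amplitudes distributed as $a$. It starts afresh at any stopping time, and it
obeys Campbell's formula~\cite{kingman}
\[
\ln\Big\langle\exp\sum_{t_k\le t}c(t_k)a_k\Big\rangle
=R\int_0^t\big(\langle e^{c(t')a}\rangle-1\big)\,dt'
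\]
for deterministic $c$, whenever the integral is finite.

\subsubsection*{Transform of the Interspike Interval}

\textbf{\textit{The free potential.}}
Without threshold, the solution of \eqref{model} starting at $v$ is
\[
u(t)=\mu_0+(v-\mu_0)e^{-t}+\sum_{t_k\le t}a_ke^{-(t-t_k)} .
\]
Fix $0<s<\bar x$ and put $x=se^{-t}$. Campbell's formula, with the substitution
$y=se^{-(t-t')}$, gives
\[
\ln\av{e^{su(t)}}=xv+\int_x^s\Big[\mu_0+\frac{R_ea_e}{1-a_ey}-\Phi'(y)\Big]dy .
\]
The bracket is $(\ln Z_0)'(y)$, so
\begin{equation}\label{free}
\frac{\av{e^{su(t)}}}{Z_0(s)}=\frac{e^{xv}}{Z_0(x)},\qquad x=se^{-t}.
\end{equation}

\noindent\textbf{\textit{The crossing.}}
Start $u$ at $v_{re}$, so that $T$ is the first time at which $u\ge v_{th}$. In
case (DC) there are no upward jumps, and $u(T)=v_{th}$. In case (E) only an EPSP
can cause the crossing. Condition on the arrival time of a given EPSP and on the
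past before it. If it causes the crossing, its excess over the gap to threshold
is exponential with mean $a_e$, whatever that gap is. Hence in both cases, on
$\{T<\infty\}$,
\begin{equation}\label{over}
\av{e^{xu(T)}\,\big|\,T}=\frac{e^{xv_{th}}}{1-a_ex}\qquad(0\le x<\bar x).
\end{equation}

\noindent\textbf{\textit{The splitting.}}
Split the average in \eqref{free} according to whether $T\le t$ or $T>t$. On
$\{T\le t\}$ the process restarts from $u(T)$. Applying \eqref{free} over the
remaining time $t-T$, and then \eqref{over}, we obtain the renewal equation
\begin{equation}\label{split}
A(se^{-t})=\av{G\big(se^{-(t-T)}\big);\,T\le t}+\frac{W(s,t)}{Z_0(s)},
\qquad W(s,t)=\av{e^{su(t)};\,T>t}.
\end{equation}
Before the crossing $u<v_{th}$, and so $0\le W\le e^{sv_{th}}$.

All terms of \eqref{split} are bounded in $t$, because $A$ and $G$ are
continuous on $[0,s]$, and the middle term is a convolution with the law of $T$.
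Multiply by $s^ze^{-zt}$, with $\re z>0$, integrate over $t>0$ and substitute
$x=se^{-t}$. With $\hat W(s,z)=\int_0^\infty e^{-zt}W(s,t)\,dt$, this gives
\begin{equation}\label{key}
\int_0^sx^{z-1}\big[A(x)-q(z)G(x)\big]\,dx=\frac{s^z\hat W(s,z)}{Z_0(s)},
\qquad
\left|\frac{s^z\hat W(s,z)}{Z_0(s)}\right|\le\frac{s^{\re z}H(s)}{\re z}.
\end{equation}
By \eqref{decay}, $x^{z-1}A$ and $x^{z-1}G$ are integrable on $(0,\bar x)$ and
the bound tends to zero as $s\uparrow\bar x$. This proves \eqref{q}. It remains
only to read off the statistics.

\subsubsection*{Firing Rate, Second Moment and Spectrum}

Let
\[
N(z)=-\int_0^{\bar x}s^zA'(s)\,ds,\qquad D(z)=\int_0^{\bar x}s^{z-1}B(s)\,ds .
\]
Near $s=0$ we have $B=O(s)$ and $A'=A\Phi'+O(1)$, where $A\Phi'$ is non-negative
and integrable. Near $\bar x$, both $A'$ and $B$ decay exponentially in case
(DC) and are $O((1-a_es)^{R_e-1})$ in case (E). Thus $N$ is continuous on
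$\re z\ge0$ with $N(0)=A(0)=1$, and $D$ is analytic on $\re z>-1$ with $D(0)>0$.
Integration by parts gives $z\int_0^{\bar x}s^{z-1}A\,ds=N(z)$, so \eqref{q}
reads
\begin{equation}\label{ND}
q\,(N+zD)=N .
\end{equation}
For real $z>0$ this is the same as
\begin{equation}\label{surv}
\int_0^\infty e^{-zt}\,\mathrm{Prob}(T>t)\,dt=\frac{1-q(z)}{z}
=\frac{D(z)}{N(z)+zD(z)} .
\end{equation}

\noindent\textbf{\textit{Rate.}}
Let $z\downarrow0$ in \eqref{surv}. Monotone convergence gives
$\av T=D(0)<\infty$, which is \eqref{rate}.

\smallskip
\noindent\textbf{\textit{Coefficient of variation.}}
The right derivative at $z=0$ of the left side of \eqref{surv} is
$-\av{T^2}/2$, again by monotone convergence. Hence
\[
\tfrac12\av{T^2}=D(0)^2+D(0)N'(0+)-D'(0),\qquad
N'(0+)=-\int_0^{\bar x}A'(s)\ln s\,ds\in(-\infty,+\infty].
\]
The value of $N'(0+)$ follows by monotone convergence for the term $A\Phi'$ near
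$s=0$ and by dominated convergence for the rest. It is finite if
$\av{|a_i|}<\infty$, since $\Phi'\le R_i\av{|a_i|}$. Substituting in
$\mathrm{CV}^2=r_0^2\av{T^2}-1$ gives \eqref{cv}.

\smallskip
\noindent\textbf{\textit{Spectrum.}}
Equation \eqref{ND} extends by continuity to $z=i\omega$, where it says
$q/(1-q)=N/(i\omega D)$. This is \eqref{rho}, and the zeros of the analytic
function $D$ are isolated. Finally, $\hat\rho$ is finite and continuous for
$\omega\ne0$, because $q(i\omega)=1$ would confine $T$ to a countable set. In
case (E) this is impossible, since $T$ is one of the EPSP arrival times, each of
which has a density. In case (DC) with $R_i>0$, there is a positive probability
that exactly one IPSP precedes the spike. If it arrives at $t_1$, then
$(\mu_0-v_{th})e^T=\mu_0-v_{re}+|a_i|e^{t_1}$, and the right side has no atoms.
This completes the proof of the Theorem.\hfill$\square$

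\subsubsection*{The function $Z_0$ for four IPSP distributions}

The IPSP distribution enters \eqref{Z} only through $\Phi$. The four
distributions considered in~\cite{olmi} all have a finite mean, and direct
integration gives the following.

\smallskip
\noindent\textbf{\textit{Exponential}}, with $\av{|a_i|}=b$. Here
$\av{e^{ya_i}}=1/(1+by)$, and $\Phi(s)=R_i\ln(1+bs)$.

\smallskip
\noindent\textbf{\textit{Constant amplitude}} $|a_i|=b$. Here
$\Phi(s)=R_i\Ein(bs)=R_i[\gamma+\ln(bs)+E_1(bs)]$, with Euler's constant
$\gamma$ and the exponential integral $E_1$.

\smallskip
\noindent\textbf{\textit{Uniform}}, with $b_1\le|a_i|\le b_2$. Since
$y\Ein(y)-y-e^{-y}$ is a primitive of $\Ein$,
\[
\Phi(s)=\frac{R_i}{b_2-b_1}
\left[b\Ein(bs)-b-\frac{e^{-bs}}{s}\right]_{b=b_1}^{b=b_2}.
\]

\noindent\textbf{\textit{Gaussian}} with centre $a_p$ and width $\sigma_G$,
truncated to $a_i<0$. Completing the square, $\Phi$ is the integral in
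\eqref{Z} with
\[
\av{e^{ya_i}}=e^{ya_p+y^2\sigma_G^2/2}\;
\frac{\operatorname{erfc}\big((a_p+y\sigma_G^2)/(\sqrt2\,\sigma_G)\big)}
{\operatorname{erfc}\big(a_p/(\sqrt2\,\sigma_G)\big)} .
\]

\section*{Results}

In this section we match the Theorem with the expressions printed
in~\cite{olmi}, and then apply the splitting to the regime left unsolved there.
Neither part is used in the proof above.

\subsection*{Comparison with the population-based formulas}

In the notation of~\cite{olmi}, $B=F/Z_0$ with $F$ the bracket in \eqref{rate},
and \eqref{cv} consists of the integrals denoted there by $d_1$, $n_1$ and
$d_2$. The arXiv version of that paper has a few misprinted signs and factors;
for instance its $F$, as printed, is negative in case (DC). Our $F$ is that
of~\cite{rs}. The signs can be checked on the noiseless neuron. With
$\alpha=\mu_0-v_{re}$ and $\beta=\mu_0-v_{th}$, one has
$N=\Gamma(1+z)\alpha^{-z}$ and $D=\Gamma(z)(\beta^{-z}-\alpha^{-z})$. These give
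$1/r_0=\ln(\alpha/\beta)$ and $\mathrm{CV}=0$, as they should.

The denominator of \eqref{rho} is written in~\cite{olmi} as
$\int_0^{\bar x}s^{i\omega}B'(s)\,ds$. The two forms agree, by integration by
parts, when $B$ vanishes at $\bar x$. This is so in case (DC), and in case (E)
with $R_e>1$. For $R_e=1$ the form with $B'$ misses a boundary term, and for
$R_e<1$ it diverges, whereas \eqref{rho} holds for every $R_e>0$.

\subsection*{Supra-threshold current together with EPSPs}

Let now $R_e>0$ and $\mu_0>v_{th}$, with the same hypothesis on the IPSPs. The
threshold can be reached by drift, $u(T)=v_{th}$, or by a jump, $u(T)>v_{th}$.
Write $q=q_d+q_j$ accordingly, and let $p$ be the probability of a jump
crossing. Two equations are now needed, as in the treatment of Jacobsen and
Jensen~\cite{jj}; see~\cite{dl} for a neuron without inhibition. We claim no
priority for solving this regime, but \eqref{key} supplies both equations.

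Extend \eqref{Z} and \eqref{AGB} to $s>1/a_e$ by writing $|1-a_es|^{R_e}$ in
$Z_0$, and put $I_1=(0,1/a_e)$ and $I_2=(1/a_e,\infty)$. Then $G<0$ on $I_2$.

\begin{proposition}
If $R_e>0$ and $\mu_0>v_{th}$, then for every real $z>0$ the pair $(q_d,q_j)$ is
the unique solution of
\begin{equation}\label{two}
\int_{I_k}s^{z-1}\big[A-q_dH-q_jG\big]\,ds=0,\qquad k=1,2 .
\end{equation}
Moreover,
\begin{equation}\label{mixed}
\frac1{r_0}=\int_{I_1}\big[(1-p)H+pG-A\big]\frac{ds}{s},\qquad
p=\frac{\int_{I_2}(H-A)\,ds/s}{\int_{I_2}(H-G)\,ds/s}.
\end{equation}
\end{proposition}

\begin{proof}
Equation \eqref{over} still holds conditionally on a jump crossing. So for
$s\in I_1$, \eqref{key} holds with $qG$ replaced by $q_dH+q_jG$, and
differentiation gives
\begin{equation}\label{diff}
s^{z-1}\big[A-q_dH-q_jG\big]=\frac{d}{ds}\,\frac{s^z\hat W}{Z_0}.
\end{equation}
After multiplication by $s^{1-z}Z_0$, this reads
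\[
e^{sv_{re}}-\Big(q_d+\frac{q_j}{1-a_es}\Big)e^{sv_{th}}
=\Big[z+s\,\partial_s-\mu_0s-\frac{R_ea_es}{1-a_es}
+R_i\big(1-\av{e^{sa_i}}\big)\Big]\hat W .
\]
Both $\hat W$ and $\av{e^{sa_i}}$ are analytic in $\re s>0$, because
$u<v_{th}$ before $T$ and $a_i<0$. By the identity theorem the last equation,
and hence \eqref{diff}, holds on $I_2$ as well. Now
$0\le s^z\hat W/Z_0\le s^zH/z$, which vanishes at $0$, $1/a_e$ and $\infty$.
Integrating \eqref{diff} over $I_1$ and $I_2$ gives \eqref{two}. Of the four
coefficients of $q_d$ and $q_j$, exactly one has a different sign from the
others, so the determinant is not zero.

The equation for $k=1$ can be written as
\[
\frac{1-q}{z}\;z\!\int_{I_1}s^{z-1}A\,ds
=\int_{I_1}s^{z-1}\big[q_d(H-A)+q_j(G-A)\big]\,ds .
\]
As $z\downarrow0$, the right side stays bounded and
$z\int_{I_1}s^{z-1}A\,ds\to1$. Therefore $\av T<\infty$ and
$(q_d,q_j)\to(1-p,p)$, and the limit is the rate in \eqref{mixed}. The same
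limit in the equation for $k=2$ gives $p$.
\end{proof}

\section*{Conclusions}

The rate, CV and spectrum of~\cite{olmi} follow, in both solvable cases and for
all IPSP distributions with a finite logarithmic moment, from the renewal
equation \eqref{split} and the inequality $u<v_{th}$ before the spike. The
finiteness of $T$ and of its mean comes out of the calculation and needs no
separate argument.

The formulas are not new, and neither are the separate ingredients. Equation
\eqref{over} is the memoryless property used in~\cite{rs,olmi,bn}. Equation
\eqref{free} expresses the exponential martingale that underlies the approach
of~\cite{hadjiev,novikov}, and \eqref{split} could also be obtained by stopping
it at a bounded time. The simplification lies in the order of the steps. We fix
$s$ at the observation time, so that every earlier time carries a smaller
exponent and the pole is never met. We then transform in time, and only at the
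end let $s\uparrow\bar x$. In case (DC) alone, the saving over the eigenfunction
proof~\cite{dfm} is modest. In case (E), the bound in \eqref{key} takes the
place of the whole truncation argument of~\cite{bn} and of the results it
imports from~\cite{novikov}.

The application to sparse networks in~\cite{olmi} inserts the single-neuron
formulas into a mean-field approximation, and we make no claim about that
approximation. For EPSP distributions other than the exponential, \eqref{over}
fails and the method does not give closed formulas.

\end{document}
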